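# A short convergence proof for Delaunay-based derivative-free optimization with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Beyhaghi and Bewley proved that their Delaunay-based algorithm for global minimization over a bounded convex domain, when stopped with a small tolerance $\delta$, has error $O(\delta^{1/4})$. A short and elementary proof of this theorem is given, which also improves the error to $O(\delta^{1/2})$. As in the original theorem, the objective is Lipschitz, the interpolants are uniformly Lipschitz, the target value does not exceed the global minimum, and the exterior simplex is sufficiently large. The three Hessian bounds assumed in the original proof are not needed. The main observation is that every feasible point lies within a bounded number of diameters of some simplex spanned by datapoints. One comparison of the search function with its value in this simplex then gives the theorem.

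**Keywords** Derivative-free optimization · Delaunay triangulation · Convex constraints · Global convergence

## 1 Introduction

This paper concerns the convergence of the algorithm of Beyhaghi and Bewley [3, Algorithm 3] for the problem

$$\text{minimize } f(x) \text{ over } L=\{x\in\mathbb R^n \mid g(x)\le 0\},\qquad g=\max_{1\le j\le m}c_j, \tag{1}$$

where the $c_j:\mathbb R^n\to\mathbb R$ are convex, $L$ is bounded and has interior points, and $f$ may be nonconvex. The algorithm maintains a set $S^k$ of datapoints, an interpolant $p^k$ of $f$, and a Delaunay triangulation. It samples where the ratio of $p^k-y_0$ to a geometric measure of uncertainty is small, $y_0$ being a target value. It stops when a new sample falls within $\delta_{des}$ of an old one.

Let $x^*$ be a global minimizer. The main theorem of [3] states that, if $y_0\le f(x^*)$, then at termination

$$\min_{S^k}f-f(x^*)\le A_1\delta_{des}+A_2\sqrt{\delta_{des}}+A_3\sqrt[4]{\delta_{des}}, \tag{2}$$

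with constants independent of $k$ and $\delta_{des}$. It assumes Lipschitz bounds on $p^k$, $f$ and $c_j$, and upper bounds on the Hessians of $f-p^k$, $f$ and $c_j$, all uniform in $k$. We prove (2) for the same algorithm and initialization, with $A_3=0$, from the Lipschitz bounds alone. As in [3], the search function need not be minimized exactly.

Two classes of earlier work are relevant. The first is the family of Delaunay-based methods, which began with the linearly constrained algorithm of [5]. Its later members incorporate Cartesian grids [4], nonconvex constraints [1], and objectives obtained by statistical averaging [2]. Those papers analyze different algorithms, and the proof in [3] is the only earlier proof of (2) known to us. That proof bounds the interpolation error by a multiple of the uncertainty function, which is where second derivatives enter. The same technique is used in [2].

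The second class consists of partition methods for Lipschitz functions, such as DIRECT [7] and its simplicial relatives [8]. There it is standard to bound the error by the diameter of a cell containing $x^*$, and we borrow this idea. The obstacle in (1) is that the simplices spanned by datapoints need not cover $L$, so none of them need contain $x^*$. Lemma 3 below removes this obstacle.

Sections 2 and 3 recall the initialization and the algorithm. Section 4 contains the entire proof, which uses no lemma of [3] or [5]. Section 5 identifies which steps are inherited from [3] and which are replaced, and Sect. 6 concludes.

## 2 Initialization

A *Delaunay triangulation* of a finite set is a simplicial complex with that vertex set, covering its convex hull, such that no point of the set lies in the open circumball of any $n$-simplex. Below, "simplex" means closed $n$-simplex, and circumballs are open.

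The initialization in [3, Sect. 2] supplies a point $O$, an *exterior simplex* $\Delta_E$ with vertices $E_1,\dots,E_{n+1}$, a finite set $S^0\subset L$, and a Delaunay triangulation $\Delta^0$ of $S^0\cup\{E_1,\dots,E_{n+1}\}$. Only the following properties are used:

- **(I1)** $O$ is in the interior of $L$, and $L$ is in the interior of $\Delta_E$.
- **(I2)** $\|E_i-O\|\ge 2R$ for all $i$, where $R=\max_{x\in L}\|x-O\|$.
- **(I3)** $S^0$ consists of $O$ and points of $\partial L$, and no edge of $\Delta^0$ joins $O$ to an $E_i$.

For completeness, we check these against the construction. It starts from a simplex with vertices $V_i\in\partial L$ and centroid $O$, whose barycentric coordinates are all at most $1$ on $L$ [3, Definition 3]. Thus $L$ lies in the simplex with vertices $O-n(V_i-O)$. Dilating that simplex about $O$ by a factor $\kappa>1$ gives $\Delta_E$, whence (I1). Since $\|E_i-O\|=\kappa n\|V_i-O\|$, the condition imposed on $\kappa$ in [3, (10)] is exactly (I2). Finally, $S^0$ starts as $\{O,V_1,\dots,V_{n+1}\}$, and whenever $OE_i$ is an edge, its intersection with $\partial L$ is added. No edge passes through a third vertex, so (I3) holds after at most $n+1$ additions.

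**Definition 1** Let $D$ be the diameter of $\Delta_E$, and put

$$\rho=\min\{\operatorname{dist}(O,\partial L),\ \operatorname{dist}(L,\partial\Delta_E)\}>0.$$

## 3 Description of the optimization algorithm

At iteration $k$, $\Delta^k$ is a Delaunay triangulation of $S^k\cup\{E_1,\dots,E_{n+1}\}$. The following notions are those of [3].

**Definition 2** A simplex of $\Delta^k$ is a *boundary simplex* if some $E_i$ is among its vertices, and an *interior simplex* otherwise. When a simplex has exactly one vertex $E_i$, the facet opposite $E_i$ is called a *face*.

**Definition 3** The *uncertainty function* of a simplex $\sigma$ with circumcenter $z$ and circumradius $r$ is

$$u_\sigma(x)=r^2-\|x-z\|^2,$$

and $\hat x_\sigma$ denotes its maximizer over $\sigma$. The uncertainty function of a face $F$ with vertices $v_1,\dots,v_n$ is

$$u_F(x)=-\max_j\sum_i\lambda_i\,c_j(v_i),$$

where the $\lambda_i$ are the barycentric coordinates of $x\in F$. For a simplex or face $\tau$, the *search function* is

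$$s_\tau(x)=\frac{p^k(x)-y_0}{u_\tau(x)}\qquad\text{wherever }u_\tau(x)>0.$$

**Algorithm 1** For $k=0,1,2,\dots$, do the following.

1. Form an interpolant $p^k$ on $L$, with $p^k=f$ on $S^k$.
2. Choose $x_k\in L$ such that either $p^k(x_k)\le y_0$, or
$$u_\tau(x_k)>0\quad\text{and}\quad s_\tau(x_k)\le s_\sigma(\hat x_\sigma)\ \text{ for every interior simplex }\sigma, \tag{3}$$
where $\tau$ is some simplex, or some face containing $x_k$.
3. If no boundary simplex has $x_k$ in its circumball, put $x_k'=x_k$. Otherwise *project*: pick such a boundary simplex, with circumcenter $z$, and let $x_k'$ be the last point of $L$ on the ray from $x_k$ through $z$ (with $x_k'=x_k$ if $x_k=z$).
4. Evaluate $f(x'_k)$ and put $S^{k+1}=S^k\cup\{x_k'\}$. To obtain $\Delta^{k+1}$, delete the simplices whose circumballs contain $x_k'$, and join $x_k'$ to the facets bounding the resulting cavity.
5. Stop if $\delta_k:=\operatorname{dist}(x_k',S^k)\le\delta_{des}$.

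Step 4 is the standard incremental update of Bowyer [6] and Watson [11], which yields a Delaunay triangulation of the enlarged set.

*Remark 1* Algorithm 1 includes Algorithm 3 of [3] as a special case. The theorem in [3] is proved under the selection conditions [3, (17a)–(17c)], which allow inexact minimization. Step 2 retains (17a) and (17b), and does not require (17c), the comparison with points on the faces. Also, [3] has a specific rule for picking the boundary simplex in step 3, whereas any choice is allowed here.

## 4 Convergence analysis

Throughout this section, (I1)–(I3) and the following assumption are in force.

**Assumption 1** On $L$, the functions $f$, $p^k$ and $c_j$ are Lipschitz with positive constants $L_f$, $L_p$ and $L_c$, respectively, independent of $k$ and $j$.

Then $g$ also has Lipschitz constant $L_c$ on $L$, and $g=0$ on $\partial L$ by continuity. Define

$$M=1+R/\rho,\qquad B=ML_f+L_p,\qquad C=\max\{2D^2/\rho,\ L_c\},$$

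and let $w_k\in S^k$ be a datapoint nearest to $x_k'$, so that $\|x_k'-w_k\|=\delta_k$.

The first two lemmas describe the effect of the projection.

**Lemma 1** *If step 3 projects, then $x_k'\in\partial L$. In all cases, $\|x_k-x_k'\|\le\delta_k$, and hence $\|x_k-w_k\|\le2\delta_k$.*

*Proof* We may assume that step 3 projects, using a simplex with circumcenter $z$ and exterior vertex $E_i$. Since $O$ is not in its circumball, (I2) gives

$$\|z-O\|\ge\|z-E_i\|\ge 2R-\|z-O\|,$$

so $\|z-O\|\ge R$. Now $L$ lies in the closed ball of radius $R$ about $O$. Thus $z$ is not in the interior of $L$, and the ray from $x_k$ through $z$ has no point of $L$ beyond $z$. It follows that $x_k'$ lies on $\partial L$ and on the segment $[x_k,z]$. The circumball contains $x_k$ but not $w_k$, so

$$\|x_k-x_k'\|=\|x_k-z\|-\|x_k'-z\|\le\|w_k-z\|-\|x_k'-z\|\le\delta_k.\qquad\square$$

**Lemma 2** *Every datapoint that is a vertex of a boundary simplex of $\Delta^k$ lies on $\partial L$.*

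*Proof* For $k=0$ this follows from (I3). A boundary simplex created in step 4 joins $x_k'$ to a facet of a deleted simplex $\sigma$. This facet has an exterior vertex, so $\sigma$ is a boundary simplex, and its datapoints lie on $\partial L$ by induction. Moreover, $x_k'$ is in the circumball of $\sigma$, which is impossible unless step 3 projected. Thus $x_k'\in\partial L$ as well. $\square$

The next lemma is the main step. It says that a feasible point can be far from the interior simplices only if one of them is large.

**Lemma 3** *For every $x\in L$, there is an interior simplex $\sigma$ of $\Delta^k$ all of whose points are within distance $Mh$ of $x$, where $h$ is the diameter of $\sigma$.*

*Proof* The union $\Omega$ of the interior simplices is closed, and contains $O$ by Lemma 2. Let $t\in[0,1]$ be the least number such that $q=(1-t)x+tO\in\Omega$. Let $\sigma$ be an interior simplex containing $q$. If $t=0$, then $x\in\sigma$ and we are done.

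If $t>0$, then $q$ is a limit of points of $L\setminus\Omega$, so it also lies in a boundary simplex. Two simplices that meet share a vertex, so by Lemma 2, $\sigma$ has a vertex $v\in\partial L$. On the other hand, $L$ contains $x$ and the ball of radius $\rho$ about $O$. By convexity, it contains the ball of radius $t\rho$ about $q$. Hence $t\rho\le\|v-q\|\le h$, and

$$\|x-q\|=t\|x-O\|\le Rh/\rho.$$

Every point of $\sigma$ is within $h$ of $q$, which completes the proof. $\square$

It remains to bound the uncertainty at the selected point.

**Lemma 4** *If (3) holds, then $u_\tau(x_k)\le C\delta_k$.*

*Proof* Suppose first that $\tau$ is a simplex, with circumcenter $z$ and circumradius $r$. Since $\tau\ne\Delta_E$, it has a vertex $v\in L$. Squaring the Delaunay inequality $\|E_i-z\|\ge\|v-z\|$ gives

$$2(z-v)^T(E_i-v)\le\|E_i-v\|^2\le D^2\qquad\text{for all } i.$$

The left side is affine in $E_i$, so it remains at most $D^2$ when $E_i$ is replaced by any point of $\Delta_E$. Taking the point $v+\rho(z-v)/r$ yields $2r\le D^2/\rho$. Since $\|x_k-z\|<r\le\|w_k-z\|$, Lemma 1 gives

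$$u_\tau(x_k)=\big(r+\|x_k-z\|\big)\big(r-\|x_k-z\|\big)\le 2r\,\|x_k-w_k\|\le 2D^2\delta_k/\rho .$$

Suppose now that $\tau$ is a face. By Lemma 2, $u_\tau=-g=0$ at its vertices, so $x_k$ is not a vertex. Thus $x_k$ is in the circumball of the boundary simplex to which $\tau$ belongs, so step 3 projects and $g(x_k')=0$. By the convexity of the $c_j$ and Lemma 1,

$$u_\tau(x_k)\le-g(x_k)=g(x_k')-g(x_k)\le L_c\delta_k.\qquad\square$$

**Theorem 1** *Suppose that (I1)–(I3) and Assumption 1 hold, and that $y_0\le f(x^*)$. Then, at every iteration of Algorithm 1,*

$$\min_{S^k}f-f(x^*)\le 2L_p\,\delta_k+2B\sqrt{C\delta_k}. \tag{4}$$

*In particular, (2) holds at termination with $A_1=2L_p$, $A_2=2B\sqrt C$ and $A_3=0$.*

*Proof* Apply Lemma 3 to $x^*$, obtaining an interior simplex $\sigma$ of diameter $h_k$. At any vertex $v$ of $\sigma$, we have $p^k(v)=f(v)\le f(x^*)+ML_fh_k$. Therefore

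$$\min_{S^k}f-f(x^*)\le Bh_k\qquad\text{and}\qquad p^k(\hat x_\sigma)-f(x^*)\le Bh_k. \tag{5}$$

By Pythagoras' theorem, $u_\sigma=h_k^2/4$ at the midpoint of a longest edge of $\sigma$. Hence

$$u_\sigma(\hat x_\sigma)\ge h_k^2/4. \tag{6}$$

We claim that

$$\mu:=\min\{p^k(x_k)-f(x^*),\ Bh_k\}\le 2B\sqrt{C\delta_k}. \tag{7}$$

We may assume that $\mu>0$. Then $p^k(x_k)>y_0$, so (3) holds, and $\delta_k>0$ by Lemma 4. Put $\eta=f(x^*)-y_0\ge0$. Lemma 4, (3), (5) and (6) give

$$\frac{\mu+\eta}{C\delta_k}\le s_\tau(x_k)\le s_\sigma(\hat x_\sigma)\le\frac{4B}{h_k}+\frac{4\eta}{h_k^2}\le\frac{4B^2(\mu+\eta)}{\mu^2},$$

where the last step uses $h_k\ge\mu/B$. Cancelling $\mu+\eta$ proves (7).

Finally, Lemma 1 gives

$$\min_{S^k}f\le f(w_k)=p^k(w_k)\le p^k(x_k)+2L_p\delta_k. \tag{8}$$

By (5) and (8), the left side of (4) is at most $\mu+2L_p\delta_k$, and (4) follows from (7). $\square$

The same inequalities give the second convergence result of [3].

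**Theorem 2** *Under the hypotheses of Theorem 1, if the stopping test is omitted, then a subsequence of $\{x_k'\}$ converges to a global minimizer of $f$ on $L$.*

*Proof* For any $a>0$, the points $x_k'$ with $\delta_k\ge a$ are pairwise at least $a$ apart. Since $L$ is bounded, there are finitely many such $k$. Thus $\delta_k\to0$.

Suppose that the minimum in (7) is attained by its first term for infinitely many $k$. For these $k$, (7) and (8) give

$$f(x_k')\le f(w_k)+L_f\delta_k\le f(x^*)+2B\sqrt{C\delta_k}+(2L_p+L_f)\delta_k .$$

By compactness, a subsequence of these $x'_k$ converges, and its limit is a global minimizer.

Otherwise, (7) shows that $h_k\to0$. The simplex used at iteration $k$ has a vertex different from $x^*$ and within $Mh_k$ of it. Every neighborhood of $x^*$ therefore contains infinitely many datapoints. As $S^0$ is finite, a subsequence of $\{x_k'\}$ converges to $x^*$. $\square$

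*Remark 2* If $y_0>f(x^*)$, then (5) remains true with $y_0$ in place of $f(x^*)$. The rest of the proof of Theorem 1 applies with the same replacement and $\eta=0$. Thus $\min_{S^k}f-y_0$ is bounded by the right side of (4), which is a quantitative form of [3, Remark 6].

## 5 Comparison with the original proof

Several ingredients come from [3]. Lemma 2 is [3, Lemma 2], proved by the same induction. The use of (I2) to locate the circumcenter, and the factor $2$ in Lemma 1, are from [3, Lemma 6]. The point $q$ in Lemma 3 is the interior projection of [3, Definition 12]. Controlling the uncertainty through a bound on circumradii is the strategy of [3, 5]. In addition, (6) is an elementary case of the known relation between the maximum of $u_\sigma$ and the smallest ball enclosing $\sigma$; see [9, 10].

The simplifications are as follows.

- The second-order estimates for $f$, $f-p^k$ and the linearized constraints [3, Lemma 3, (50) and (51)] are eliminated. Lemma 3, which takes their place, concerns only the geometry of $L$ and the triangulation.
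- The final argument in [3] compares $x_k$ with two test points, one in a simplex and one on a face. It then splits into cases according to their uncertainties, merges the two ratios, and solves a quadratic inequality. Here there is one test point and one chain of inequalities.
- The square-root bound for the uncertainty on a face [3, Lemma 4], which causes the fourth root in (2), is replaced by the convexity inequality $u_F\le-g$.
- The circumradius bound [3, Lemma 5] is obtained from one affine inequality, without projecting the circumcenter onto $\Delta_E$. The global uncertainty function and its Lipschitz continuity, imported in [3] from [5], are not needed.
- The minimization of a function of three variables in [3, Lemma 6] is replaced by the triangle inequality.

## 6 Conclusions

The convergence theorem of [3] follows from convexity, the empty-circumball property, and Lipschitz bounds. Under (I1)–(I3), Assumption 1 and $y_0\le f(x^*)$, the error at termination is at most $2L_p\delta_{des}+2B\sqrt{C\delta_{des}}$, with no differentiability required. We do not claim that the exponent $1/2$ is optimal.

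Since (3) compares $x_k$ only with points of interior simplices, the same bound holds when the searches over the faces are skipped. These searches can save many function evaluations, as observed in [3, Sect. 5.3], but they are not needed for convergence.
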